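# A SHORT CONVERGENCE PROOF FOR THE PARALLEL SUBGRADIENT METHOD IN A HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the parallel subgradient method of Hishinuma and Iiduka for minimizing a finite sum of continuous convex functions over a closed convex subset of a real Hilbert space. Their main theorem states that the iterates converge weakly to a minimizer, provided that a minimizer exists, the subgradients at the iterates are bounded, and the step sizes are square summable but not summable. We prove it from one telescoped inequality, evaluated first at a minimizer and then at the most recent iterate in a sublevel set. The proof needs no step-length estimate, no convergence of the objective values, and no lemma on slowly varying sequences. The same inequality gives their constant step-size bound for bounded subgradients.

## 1. Introduction

The subject of this paper is the following problem.

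**Problem 1.1.** Given continuous convex functions $f_1,\dots,f_K$ on a real Hilbert space $H$ and a nonempty closed convex set $C\subset H$,

$$
\text{minimize } f(x):=\sum_{i=1}^K f_i(x)\quad\text{subject to } x\in C.
$$

The method of Hishinuma and Iiduka [7] takes one projected subgradient step for each $f_i$ and averages the results. Suppose that a solution exists, that the subgradients at the iterates are bounded, and that the step sizes satisfy $\sum_n\lambda_n=\infty$ and $\sum_n\lambda_n^2<\infty$. Then [7, Theorem 3.6] asserts that the iterates $x_n$ converge weakly to a solution.

The difficulty is to show that *every* weak cluster point is a solution, after which Opial's argument [9] completes the proof. The last step of the proof in [7] passes over this point (see Example 4.1). Two classical techniques can supply it. That of Alber, Iusem, and Solodov [1] shows that the objective values converge, using a lemma on slowly varying sequences. The other, from the theory of monotone operators [4], [10, Section 6], adds up the lengths of the steps taken at poor iterates. Both use the estimate $\|x_{n+1}-x_n\|=O(\lambda_n)$.

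We replace these arguments with one substitution in the basic inequality of the method. If $x_m$ is the most recent iterate in a given sublevel set at time $n$, no iterate between the two has a smaller value than $x_m$. The inequality with comparison point $x_m$ then bounds $\|x_n-x_m\|^2$ by the tail of a convergent series. Hence all weak cluster points lie in that sublevel set.

The ingredients of this substitution come from work on last-iterate rates. Using an earlier iterate as the comparison point is due to Zhang [12] and Shamir and Zhang [11]. Jain, Nagaraj, and Netrapalli [8, Lemmas 1 and 5] use the best iterate in a time window; they discard the distance term and keep the sum of objective values, whereas we do the reverse. Beretta, Cesari, Colomboni, and Paudice [3] use the last best iterate and last visits to ranges of objective values in finite dimensions. Our contribution is to apply this device to weak cluster points. The other parts of the proof are standard and are written out in full.

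Section 2 fixes the notation and the background facts. Section 3 states the algorithm and contains the proofs. Section 4 gives an example and compares the proof with earlier arguments, and Section 5 concludes.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $H$, and $\mathbb N:=\{0,1,2,\dots\}$. A *weak cluster point* of a sequence is the weak limit of a subsequence.

**2.1. Subdifferentiability and projection.** For a continuous convex function $h:H\to\mathbb R$ and $x\in H$, the set

$$
\partial h(x):=\{g\in H: h(x)-h(y)\le\langle x-y,g\rangle\ \text{ for all } y\in H\}
$$

is nonempty [2, Proposition 16.14]. The metric projection $P_C$ onto $C$ satisfies $\|P_C(x)-y\|\le\|x-y\|$ for $x\in H$ and $y\in C$ [2, Proposition 4.8].

**2.2. Main problem.** The hypotheses of Problem 1.1 are in force throughout. Put

$$
f^\star:=\inf_{y\in C}f(y),\qquad X:=\{x\in C: f(x)=f^\star\}.
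$$

We need only the following textbook facts about weak convergence.

**Proposition 2.1.** [2, Lemma 2.38, Theorem 3.32]

(i) A bounded sequence in $H$ with at most one weak cluster point converges weakly.

(ii) A closed convex subset of $H$ is weakly closed.

## 3. Parallel algorithm

The method of [7] is as follows.

**Algorithm 3.1.** Choose $x_0\in H$ and $\{\lambda_n\}\subset(0,\infty)$. For each $n\in\mathbb N$, choose $g_{i,n}\in\partial f_i(x_n)$ $(i=1,\dots,K)$ and set

$$
x_{n+1}:=\frac1K\sum_{i=1}^K P_C(x_n-\lambda_n g_{i,n}).
$$

Since $C$ is convex, $x_n\in C$ for all $n\ge1$. The boundedness assumption of [7] implies the following one, with the same constant $M$.

**Assumption 3.2.** There is a constant $M$ such that $\|g_{i,n}\|\le M$ for all $i$ and $n$.

We write

$$
\varepsilon_n:=\frac{\lambda_n^2}{K}\sum_{i=1}^K\|g_{i,n}\|^2,
$$

so that $\varepsilon_n\le M^2\lambda_n^2$ under Assumption 3.2. The next lemma is the usual subgradient estimate (cf. [7, Lemma 3.3]) in summed form.

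**Lemma 3.3.** For all $y\in C$ and $0\le m\le n$, the iterates of Algorithm 3.1 satisfy

$$
\|x_n-y\|^2+\frac2K\sum_{k=m}^{n-1}\lambda_k\bigl(f(x_k)-f(y)\bigr)\le\|x_m-y\|^2+\sum_{k=m}^{n-1}\varepsilon_k. \tag{3.1}
$$

*Proof.* The convexity of $\|\cdot\|^2$ and the two inequalities in Subsection 2.1 give

$$
\begin{aligned}
\|x_{k+1}-y\|^2&\le\frac1K\sum_{i=1}^K\|x_k-y-\lambda_kg_{i,k}\|^2\\
&=\|x_k-y\|^2-\frac{2\lambda_k}{K}\sum_{i=1}^K\langle x_k-y,g_{i,k}\rangle+\varepsilon_k\\
&\le\|x_k-y\|^2-\frac{2\lambda_k}{K}\bigl(f(x_k)-f(y)\bigr)+\varepsilon_k.
\end{aligned}
$$

Sum over $k=m,\dots,n-1$. ∎

**3.1. Constant step-size rule.** For completeness, we first recover [7, Theorem 3.4] by the standard averaging argument. It is not used later.

**Theorem 3.4.** If Assumption 3.2 holds and $\lambda_n=\lambda>0$ for all $n$, then

$$
\liminf_{n\to\infty}f(x_n)\le f^\star+\tfrac12\lambda KM^2.
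$$

*Proof.* For $y\in C$ and $n\ge1$, (3.1) with $m=0$ gives

$$
\frac1n\sum_{k=0}^{n-1}f(x_k)\le f(y)+\frac12\lambda KM^2+\frac{K\|x_0-y\|^2}{2\lambda n}.
$$

The limit inferior of a real sequence is at most that of its arithmetic means. Let $n\to\infty$ and take the infimum over $y\in C$. ∎

**3.2. Diminishing step-size rule.** We now prove the main theorem. Its second assertion is [7, Theorem 3.6].

**Theorem 3.5.** Let $\{x_n\}$ be generated by Algorithm 3.1, and suppose that $X\ne\emptyset$ and $\sum_n\lambda_n=\infty$. If $\sum_n\varepsilon_n<\infty$, then $\{x_n\}$ converges weakly to a point of $X$. In particular, this conclusion holds if Assumption 3.2 is satisfied and $\sum_n\lambda_n^2<\infty$.

*Proof.* Put $r_m:=\sum_{k\ge m}\varepsilon_k$, so that $r_m\to0$.

*Step 1: comparison with a minimizer.* Take $y=z\in X$ and $m\ge1$ in (3.1). Every term on the left is then nonnegative. The case $m=1$ shows that $\{x_n\}$ is bounded and that

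$$
\sum_{k=1}^\infty\lambda_k\bigl(f(x_k)-f^\star\bigr)<\infty. \tag{3.2}
$$

For general $m\ge 1$, we get $\limsup_n\|x_n-z\|^2\le\|x_m-z\|^2+r_m$. Taking the limit inferior in $m$ shows that $\lim_n\|x_n-z\|^2$ exists.

*Step 2: comparison with an earlier iterate.* Fix $a>f^\star$ and let $S:=\{y\in C:f(y)\le a\}$, a closed convex set. By (3.2) and $\sum_k\lambda_k=\infty$, we have $x_k\in S$ for infinitely many $k$. For large $n$, let $m=m(n)$ be the largest index $m\le n$ with $x_m\in S$. Then $m(n)\to\infty$, and

$$
f(x_k)>a\ge f(x_m)\qquad(m<k\le n).
$$

Thus, for $y=x_m$, the sum on the left of (3.1) is nonnegative, and

$$
\|x_n-x_{m(n)}\|^2\le r_{m(n)}\to0. \tag{3.3}
$$

Every weak cluster point of $\{x_n\}$ is therefore a weak cluster point of $\{x_{m(n)}\}\subset S$, and it lies in $S$ by Proposition 2.1(ii). Since $a>f^\star$ was arbitrary, it lies in $X$.

*Step 3: Opial's argument.* Let $z$ and $w$ be weak cluster points of $\{x_n\}$. Both lie in $X$ by Step 2, so Step 1 shows that

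$$
2\langle x_n,z-w\rangle=\|x_n-w\|^2-\|x_n-z\|^2+\|z\|^2-\|w\|^2
$$

converges. Computing its limit along subsequences converging weakly to $z$ and to $w$ gives $\langle z,z-w\rangle=\langle w,z-w\rangle$, that is, $z=w$. By Proposition 2.1(i), $\{x_n\}$ converges weakly, and its limit lies in $X$ by Step 2. ∎

**Remark 3.6.** If Assumption 3.2 holds in Theorem 3.5, convergence of the objective values follows as a by-product. Indeed, (3.3) gives

$$
f(x_n)\le f(x_{m(n)})+\sum_{i=1}^K\langle x_n-x_{m(n)},g_{i,n}\rangle\le a+KM\sqrt{r_{m(n)}}.
$$

Hence $\limsup_n f(x_n)\le a$ for every $a>f^\star$, and so $f(x_n)\to f^\star$.

## 4. Example and comparison

The proof in [7] finds one weak cluster point in $X$. It then infers that there is no other from the existence of $\lim_n\|x_n-z\|$ for all $z\in X$. This inference is valid in finite dimensions but not in general.

**Example 4.1.** Let $C=H=\ell^2$, with orthonormal basis $\{e_j\}_{j\in\mathbb N}$, and let $f(x):=\sum_j2^{-j}\langle x,e_j\rangle^2$, so that $X=\{0\}$. Define

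$$
x_{2n}:=e_0,\qquad x_{2n+1}:=e_{n+1},\qquad\lambda_{2n}:=2^{-n},\qquad\lambda_{2n+1}:=\frac1{n+1}.
$$

Then $\sum_n\lambda_n=\infty$, $\sum_n\lambda_n^2<\infty$, $\sum_n\lambda_nf(x_n)<\infty$, and $\|x_n\|=1$ for all $n$. All conclusions of Step 1 thus hold, and the odd terms converge weakly to $0\in X$. Nevertheless, $e_0\notin X$ is also a weak cluster point.

This sequence is not generated by Algorithm 3.1 and does not contradict the theorem. It shows that a complete proof needs something in the place of Step 2.

The two classical techniques also use Lemma 3.3, Step 1, and Step 3, or equivalents of them. When adapted to Algorithm 3.1, both go on to derive from Assumption 3.2 the further estimate

$$
\|x_{n+1}-x_n\|\le M\lambda_n\qquad(n\ge1). \tag{4.1}
$$

They then proceed as follows.

- The technique of [1] deduces from (4.1) that $|f(x_{n+1})-f(x_n)|\le KM^2\lambda_n$. It also requires a separate lemma: if $\beta_n\ge0$, $\sum_n\lambda_n=\infty$, $\sum_n\lambda_n\beta_n<\infty$, and $|\beta_{n+1}-\beta_n|=O(\lambda_n)$, then $\beta_n\to0$. Applying this to $\beta_n=f(x_n)-f^\star$ and using weak lower semicontinuity places the weak cluster points in $X$.
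- The monotone-operator technique [4], [10, Section 6] is closest to ours in structure, since it also finds an iterate in $S$ near $x_n$. It deduces from (3.2) that $\sum_{k:\,x_k\notin S}\lambda_k<\infty$. It converts this, through (4.1), into finiteness of the total length of the steps taken outside $S$. It then applies the triangle inequality along the path from $x_n$ to a visit to $S$.

One could also adapt the Moreau-envelope technique of [6], at the cost of introducing proximal points and a second almost monotone sequence.

Step 2 avoids all of these additions, because (3.3) is an instance of the inequality already needed for Step 1. This is also why the proof requires only $\sum_n\varepsilon_n<\infty$, a standard type of condition (cf. [5]), and not the uniform bound behind (4.1).

## 5. Conclusion and future work

Both convergence theorems of [7] follow from (3.1) under their original hypotheses. For weak convergence, it suffices to evaluate that inequality at a minimizer and at the most recent iterate in a sublevel set. The index $m(n)$ depends on the iterates that follow it, so the argument does not apply directly when (3.1) holds only in conditional expectation. It would be useful to find an equally short proof for stochastic versions of the method.

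## References

[1] Ya. I. Alber, A. N. Iusem and M. V. Solodov, *On the projected subgradient method for nonsmooth convex optimization in a Hilbert space*, Math. Program. 81 (1998), 23–35.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[3] G. Beretta, T. Cesari, R. Colomboni and A. Paudice, *A minimax analysis of the last iterate of the subgradient method in finite dimension*, arXiv:2607.15980 (2026).

[4] R. E. Bruck, Jr., *An iterative solution of a variational inequality for certain monotone operators in Hilbert space*, Bull. Amer. Math. Soc. 81 (1975), 890–892; corrigendum, ibid. 82 (1976).

[5] R. Correa and C. Lemaréchal, *Convergence of some algorithms for convex minimization*, Math. Program. 62 (1993), 261–275.

[6] D. Davis and D. Drusvyatskiy, *Stochastic model-based minimization of weakly convex functions*, SIAM J. Optim. 29 (2019), 207–239.

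[7] K. Hishinuma and H. Iiduka, *Parallel subgradient method for nonsmooth convex optimization with a simple constraint*, Linear Nonlinear Anal. 1 (2015), 67–77.

[8] P. Jain, D. Nagaraj and P. Netrapalli, *Making the last iterate of SGD information theoretically optimal*, arXiv:1904.12443 (2019).

[9] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. 73 (1967), 591–597.

[10] J. Peypouquet and S. Sorin, *Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time*, arXiv:0905.1270 (2009).

[11] O. Shamir and T. Zhang, *Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes*, Proc. 30th International Conference on Machine Learning, 2013.

[12] T. Zhang, *Solving large scale linear prediction problems using stochastic gradient descent algorithms*, Proc. 21st International Conference on Machine Learning, 2004.
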